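# Ridge Decay Barriers and Overfitting Regimes in Kernel Ridge Regression on Connected Domains

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective dimension $d_K$ of a domain bounds the kernel eigenvalues for all input distributions at once. Under the Gaussian design assumption, Kim's analysis of majorized spectra therefore predicts that a ridge $\delta=n^{-a}$ suppresses label noise for every distribution whenever $a<2/d_K$. A sufficiently smooth kernel would then tolerate any polynomially decaying ridge. We ask how small a ridge the best kernel can actually tolerate, with no assumption on the design.

On a connected domain there is a universal barrier. Every continuous kernel of rank at least two has worst-case noise variance at least of order $\min\{1,1/(n\sqrt\delta)\}$, up to logarithms. For $\delta\ge n^{-2}$, an explicit kernel depending on $\delta$ attains this rate. The optimal exponent is therefore $a=2$. For fixed kernels whose effective and metric dimensions agree, we determine the optimal exponent at every dimension below two. It is not monotone in the dimension, and its maximum is $3/2$, attained at $d_K=4/3$. The Gaussian kernel, for which every exponent is predicted to be safe, has threshold $1$.

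## 1 Introduction

### 1.1 Motivation and Background

The eigenlearning equations [12] express the test risk of kernel ridge regression (KRR) through the kernel spectrum, under the assumption that the eigenfunctions behave like independent Gaussian variables. Kim [5] studies these equations for the ridge $\delta=n^{-a}$. If $\lambda_i=O(i^{-\alpha})$ and $a<\alpha-1$, the noise overfitting coefficient $\mathcal E_0$ stays bounded [5, Theorem 6.2]. The proof there in fact gives $\mathcal E_0\to1$.

The majorant in [5] comes from Takhanov's inequality $\lambda_{2i}\le w_K(i)^2/i$, where $w_K$ denotes the Kolmogorov widths [13]. It permits any $\alpha<1+2/d_K$, and it does not involve the input distribution. The resulting prediction is thus distribution-free: any $a<2/d_K$ should be safe, however the inputs are distributed.

This suggests a design question. **If the input distribution is unknown but we may choose the kernel, how quickly can the ridge decay?** The prediction puts no limit on the exponent and favors the smoothest kernels. We show that both conclusions fail on connected domains.

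### 1.2 Two Sources of Overfitting

Suppose that a kernel distinguishes about $N$ directions at resolution $\sqrt\delta$.

- **Fitting.** Some distribution makes KRR fit noise in all these directions. This costs about $N/n$.
- **Extrapolation.** On a connected domain, a distant value can be learned through about $N$ observations, each of which adds a signal of only the size of the ridge. One of them must receive a large weight. This costs about $1/(n\delta N)$.

A smaller $N$ reduces the first cost and increases the second. They balance at $N=\delta^{-1/2}$.

### 1.3 Main Contributions

1. **The $n^{-2}$ barrier.** We determine, up to logarithms, the least worst-case noise variance of a kernel on a connected domain (Theorem 4.1).
2. **Divergence for a single distribution.** For every strictly positive-definite kernel with $d_K<1$ on a connected domain, some exponents predicted to be safe give unbounded risk for a generic distribution (Theorem 5.1).
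3. **The $n^{-3/2}$ barrier.** For fixed kernels whose effective and metric dimensions both equal $d\in(1,2)$, the best threshold is exactly $\min\{2/d,\,1/(2-d)\}$ (Theorem 5.2).

### 1.4 Relation to Prior Work

We use the overfitting taxonomy of [7]. Barzilai and Shamir [1] treat small ridges without Gaussian design, under conditions on the eigenfunctions. Li, Zhang and Lin [6] prove variance lower bounds under an embedding condition. Both types of condition depend on the input distribution.

The closest distribution-free result we know is due to Mourtada and Rosasco [8]. In our normalization, they bound the variance by
$$\frac{1+1/\delta}{n}\sum_i\frac{\lambda_i}{\lambda_i+\delta/n},$$
which certifies the exponents $a<1/(1+d_K)$. Vaškevičius and Zhivotovskiy [15] show that unfavorable bounded designs can make least squares suboptimal in finite dimension. We know of no earlier lower bound derived from connectedness, or of kernels constructed to optimize the distribution-free threshold.

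Our preliminary estimates use known techniques. Lemma A.1 combines the elliptical potential count argument [2, 3] with a low-rank splitting of the kernel [4, 14]. The determinant argument in Lemma A.2 is a variant of one in [13]. Appendix D uses the idea of sign-preserving decompositions of network flows [10], and the kernel in Appendix E is a hierarchical covariance in the spirit of Dyson [11].

### 1.5 Organization of the Paper

Section 2 fixes notation, and Section 3 gives bounds valid on every compact domain. Sections 4 and 5 state the main results. Section 6 compares them with the prediction $2/d_K$. Section 7 lists open problems, and Section 8 concludes. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation and Basic Setup

Let $\mathcal X$ be a compact subset of a Euclidean space. Let $K$ be a continuous positive-semidefinite kernel on $\mathcal X$ with $K(x,x)\le1$, and write $\varphi(x)=K(x,\cdot)\in\mathcal H_K$. We call $K$ *strictly positive-definite* if the features of distinct points are linearly independent. The unit point mass at $x$ is denoted by $[x]$. Throughout,
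$$n\ge2,\qquad 0<\delta\le1,\qquad \Lambda=\log(4n/\delta).$$

### 2.2 Kernel Ridge Regression and the Ridge Threshold

For training inputs $S=(x_1,\dots,x_n)$, KRR predicts $\ell_S(x)^\top\mathbf y$, where
$$\ell_S(x)=(\mathbf K_{SS}+\delta I)^{-1}\mathbf k_{Sx}.$$
This is the normalization of [5, (2.6)]. Define
$$V_n(\mu,\delta)=\mathbb E_{S\sim\mu^n,\;x\sim\mu}|\ell_S(x)|^2,\qquad V_n^*(\delta)=\sup_\mu V_n(\mu,\delta),$$
where $\mu$ ranges over Borel probability measures on $\mathcal X$.

For pure noise of variance $\epsilon^2$, the test error on a fresh label is $\epsilon^2(1+V_n)$. Thus $1+V_n$ is the true value of $\mathcal E_0$. For any other target, $\epsilon^2V_n$ is a lower bound on the excess risk.

Since $|\ell_S(x)|$ is nonincreasing in $\delta$, it is natural to define the **ridge threshold**
$$a_*(K)=\sup\{a>0:\ V_n^*(n^{-a})\to0\},\qquad \sup\emptyset=0.$$

### 2.3 Effective and Metric Dimensions

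The width $w_K(r)$ is the infimum of $\sup_x\operatorname{dist}(\varphi(x),H)$ over subspaces $H$ of dimension at most $r$. Following [13], put
$$d_K=\limsup_{r\to\infty}\frac{\log r}{\log(1/w_K(r))}.$$
Let $d_\varrho(Y)$ be the upper Minkowski dimension of $Y\subseteq\mathcal X$ for $\varrho(x,y)=\|\varphi(x)-\varphi(y)\|$, and let $d_\varrho=d_\varrho(\mathcal X)$. One always has $d_K\le d_\varrho$. Equality holds, for example, for Matérn kernels of smoothness $\nu<1$ on a cube [13, Theorems 1 and 2]. We also write
$$r(\varepsilon)=\min\{r\ge0:\ w_K(r)^2\le\varepsilon/4\}.$$

### 2.4 Posterior Variance

Put $K_S(x,y)=K(x,y)-\mathbf k_{xS}(\mathbf K_{SS}+\delta I)^{-1}\mathbf k_{Sy}$ and $P_S(x)=K_S(x,x)$. Then
$$P_S(x)=\min_\ell\Big\{\Big\|\varphi(x)-\sum_i\ell_i\varphi(x_i)\Big\|^2+\delta|\ell|^2\Big\},\tag{2.1}$$
and the minimizer is $\ell_S(x)$. In particular, $\delta|\ell_S(x)|^2\le P_S(x)\le1$. Moreover, $P_S$ decreases when points are added and increases with $\delta$.

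Suppose $S'$ is obtained by adding $c$ copies of $y$ to $S$. Block inversion shows that each new copy has weight $b$ in $\ell_{S'}(x)$, where
$$b=\frac{K_S(x,y)}{cP_S(y)+\delta},\qquad P_S(x)-P_{S'}(x)=cb^2\,(cP_S(y)+\delta).\tag{2.2}$$

## 3 Bounds on an Arbitrary Domain

**Proposition 3.1.** Every kernel satisfies
$$\min\{1,2/d_K\}\le a_*(K)\le 2/d_K.$$

The proof is in Appendix A. The prediction is therefore exact when $d_K\ge2$. On disconnected domains it can also be exact for small $d_K$.

**Example 3.2.** Fix $d>0$. On $\{0\}\cup\{1/i:i\ge1\}$, set $\varphi(0)=0$ and $\varphi(1/i)=i^{-1/d}e_i$, with $e_i$ orthonormal. Then $w_K(r)\asymp r^{-1/d}$. The kernel is diagonal, so $|\ell_S(x)|^2\le\min\{1,P_S(x)/\delta\}$. Lemma A.1(b) and Proposition 3.1 give $a_*=2/d$, which can be arbitrarily large.

## 4 The Optimal Rate on Connected Domains

Define
$$\sigma(K)=\max_{x,y}\operatorname{dist}(\varphi(x),\mathbb R\varphi(y)).$$
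The maximum exists by upper semicontinuity. It is positive exactly when $K$ has rank at least two.

**Theorem 4.1 (The $n^{-2}$ barrier).**

(i) If $\mathcal X$ is connected and $\delta\le\sigma(K)^2/2$, then
$$V_n^*(\delta)\ge\frac1{576}\min\Big\{\frac1{\Lambda^2},\ \frac{\sigma(K)}{\Lambda\,n\sqrt\delta}\Big\}.$$

(ii) There is an absolute constant $C$ such that, for every $\delta$, some kernel on $[0,1]$ has $\sigma(K)=1$ and
$$V_n^*(\delta)\le\frac{C\Lambda^2}{n\sqrt\delta}\qquad\text{for all }n\ge2.$$

Consequently, for $0<a\le2$, the infimum of $V_n^*(n^{-a})$ over kernels on $[0,1]$ with $\sigma(K)\ge1/2$ is $n^{a/2-1+o(1)}$.

*Proof idea.* For (i), the intermediate value theorem lets us keep adding points whose posterior variance is exactly $\delta$, until a distant test point has been learned. A long sequence forces a large fitting cost. A short sequence forces a large weight, by (2.2). The details are in Appendix B.

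For (ii), the feature map is a polygonal helix with about $\delta^{-1/4}$ turns. Every turn runs through the same set of about $\delta^{-1/2}$ orthogonal directions. The turn numbers are integers, and this bounds the weights for every training set. The details are in Appendix D.

## 5 Thresholds for a Fixed Kernel

In this section $K$ is strictly positive-definite, and $\mathcal X$ is connected and has more than one point. A *continuum* is a compact connected set with more than one point.

**Theorem 5.1 (Generic divergence).** Suppose that one of the following holds:

(i) $d_K<1$ and $a>2/(2-d_K)$;

(ii) $\mathcal X$ contains a continuum $Y$ with $d_\varrho(Y)<2$, and $a>1/(2-d_\varrho(Y))$.

Then the distributions $\mu$ for which
$$\limsup_{n\to\infty}V_n(\mu,n^{-a})=\infty$$
form a dense $G_\delta$ set in the weak topology.

Part (i), together with Proposition 3.1 for $d_K\ge1$, shows that **$a_*(K)\le2$ for every such kernel**.

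*Proof idea.* Part (i) uses the construction behind Theorem 4.1(i). Part (ii) uses two nearby training points, whose difference is amplified in the prediction at a distant point. Either configuration can be inserted into any finitely supported distribution with vanishing mass. Baire's theorem completes the argument (Appendix C).

**Theorem 5.2 (The $n^{-3/2}$ barrier).** If $d_K=d_\varrho=d$, then $d\ge1$ and
$$a_*(K)\le A(d):=\begin{cases}\dfrac1{2-d},&1\le d\le 4/3,\\[2mm] \dfrac2d,&d\ge4/3.\end{cases}$$
For every $d\in(1,2)$, there is a strictly positive-definite kernel on an interval with $d_K=d_\varrho=d$ and $a_*(K)=A(d)$. The largest threshold in this class is therefore exactly $3/2$.

*Proof idea.* The inequality combines Proposition 3.1 with Theorem 5.1(ii). The extremal kernel is built from averages over rapidly refining partitions. We control its weights one partition at a time, uniformly over training sets. Each partition loses a constant factor, and only $O(\sqrt{\log(1/\delta)})$ partitions matter (Appendix E).

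**Corollary 5.3 (Smooth kernels).** If $\varphi$ is Lipschitz on some segment in $\mathcal X$, then $a_*(K)=\min\{1,2/d_K\}$. For the Gaussian kernel on a cube,
$$V_n^*(n^{-a})=n^{a-1+o(1)}\qquad\text{for every }a>0.$$

## 6 Interpretation via Effective Dimension $d_K$

For strictly positive-definite kernels on connected domains, the prediction $a_*=2/d_K$ has the following status.

| Effective dimension | Status of the prediction |
|---|---|
| $d_K\ge2$ | True for every kernel |
| $4/3\le d_K<2$ | True for the kernels constructed in Theorem 5.2; false if $\varphi$ is Lipschitz on a segment |
| $1\le d_K<4/3$ | False whenever $d_K=d_\varrho$ |
| $d_K<1$ | False for every kernel |

On an interval, the Laplace kernel ($d_K=2$) and the Gaussian kernel ($d_K=0$) both have threshold $1$. The first is limited by fitting and the second by extrapolation. A kernel of intermediate roughness improves on both by a factor of $\sqrt n$ in the ridge.

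### Limitations of the results

The lower bounds use distributions with small, well-placed atoms, and the loss may come from rare test points. They do not assert divergence for densities bounded above and below. The divergence in Theorem 5.1 is along a subsequence. The upper bounds concern only the noise term.

## 7 Open Problems and Future Directions

### 7.1 Fixed Kernels with Unequal Dimensions

The kernel in Theorem 4.1(ii) depends on $\delta$. Over all fixed strictly positive-definite kernels on connected domains, our results place $\sup_Ka_*(K)$ in $[3/2,2]$ but do not determine it. A kernel exceeding $3/2$ would need $2/3<d_K<4/3$, and every subcontinuum would need metric dimension above $4/3$.

### 7.2 Matérn Kernels

On an interval, for $1/2<\nu<1$, our results give
$$1\le a_*\le\min\{2\nu,\ \nu/(2\nu-1)\}.$$
We have not proved that the Matérn kernel attains the upper bound.

## 8 Conclusion

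On a connected domain, lowering the effective dimension reduces the noise that KRR fits but eventually increases the noise that it extrapolates. The best distribution-free ridge exponent is $2$ when the kernel may depend on the ridge. It is $3/2$ for fixed kernels with $d_K=d_\varrho$. Neither barrier appears in the eigenlearning equations.

## A Width Estimates

**Lemma A.1.**

(a) Let $\varepsilon\ge\delta$. In any sequence of at most $n+1$ points, at most $3r(\varepsilon)\Lambda$ points have posterior variance at least $\varepsilon$ given their predecessors. For every $\mu$,
$$\mathbb P(P_S(x)\ge\varepsilon)\le3r(\varepsilon)\Lambda/n.$$

(b) For every $\mu$ and every integer $r\ge0$,
$$\mathbb E\min\{1,P_S(x)/\delta\}\le2r\Lambda/n+2w_K(r)^2/\delta.$$

*Proof.* Take $Z=(z_1,\dots,z_M)$ with $M\le n+1$. Let $P_k$ be the posterior variance of $z_k$ given its predecessors. Projecting the features onto a subspace of dimension at most $r$ splits $\mathbf K_{ZZ}$ into two positive-semidefinite matrices. The first has rank at most $r$ and norm at most $M$. The trace of the second can be made at most $Mw_K(r)^2$ plus an arbitrarily small amount.

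For positive-semidefinite matrices, $\det(I+A+B)\le\det(I+A)\det(I+B)$. Hence
$$\sum_k\log(1+P_k/\varepsilon)\le\log\det(I+\mathbf K_{ZZ}/\varepsilon)\le r\Lambda+Mw_K(r)^2/\varepsilon.\tag{A.1}$$
The first inequality follows from successive Schur complements and the monotonicity of posterior variance in the ridge.

For (a), keep only the points with $P_k\ge\varepsilon$. Deleting the others can only increase their posterior variances. If $M$ points remain, (A.1) gives $M(\log2-1/4)\le r(\varepsilon)\Lambda$, which proves the count.

Now take $n+1$ i.i.d. points. Each $P_k$ stochastically dominates $P_S(x)$. Averaging the count proves the probability bound. Averaging (A.1) with $\varepsilon=\delta$, and using $\min\{1,t\}\le2\log(1+t)$, proves (b). ∎

**Lemma A.2.** $V_n^*(\delta)\ge\min\{r(\delta),n\}/(64n)$.

*Proof.* Let $R=\min\{r(\delta),n\}$, and assume $R\ge1$. Then $w_K(R-1)^2>\delta/4$. Choose $R$ points that maximize their Gram determinant, which is positive. By maximality, each feature is at distance at least $w_K(R-1)$ from the span of the others. Let $\mu$ be uniform on these points.

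Suppose the test point occurs $c\ge1$ times in $S$. Its posterior variance given the other entries is at least $\delta/4$. By (2.2), each copy has weight at least $1/(c+4)\ge1/(5c)$, so $|\ell_S(x)|^2\ge1/(25c)$. Since $c$ is binomial with mean $n/R\ge1$, the Cauchy–Schwarz inequality gives
$$V_n\ge\frac{\mathbb P(c\ge1)^2}{25\,\mathbb Ec}\ge\frac{(1-e^{-1})^2R}{25n}\ge\frac R{64n}.\qquad∎$$

**Proof of Proposition 3.1.** For the lower bound we may assume $d_K<\infty$. Fix $d>d_K$. Then $w_K(r)^2\le Cr^{-2/d}$ for $r\ge1$, and $r(\varepsilon)\le C\varepsilon^{-d/2}$ for $\varepsilon\le1$. By (2.1),
$$V_n\le\mathbb E\min\{1,P_S(x)/\delta\}+\frac1\delta\int_\delta^1\mathbb P(P_S(x)\ge\varepsilon)\,d\varepsilon.$$
Apply Lemma A.1 with $r=\lceil n^\theta\rceil$. For every $\theta>0$, we obtain
$$V_n^*(n^{-a})\le C\big(\Lambda n^{\theta-1}+n^{a-2\theta/d}+\Lambda^2n^{a\max\{1,d/2\}-1}\big).\tag{A.2}$$
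If $a<\min\{1,2/d\}$, any $\theta\in(ad/2,1)$ makes the right side tend to zero. Letting $d\downarrow d_K$ proves the lower bound.

If $a>2/d_K$, then $w_K(n)^2>n^{-a}$ for infinitely many $n$. For these $n$, Lemma A.2 gives $V_n^*(n^{-a})\ge1/64$. ∎

## B Proof of Theorem 4.1(i)

**Lemma B.1.** Let $\mathcal X$ be connected, and let $\mu_0$ have finite support $F$. Suppose that $\varphi(x)$ is at distance at least $\sigma$ from $\operatorname{span}\varphi(F)$, where $\sigma^2\ge2\delta$. Put $r=r(\delta)$ and assume $9r\Lambda^2\le n$. Then some $\mu$ within total variation distance $9r\Lambda^2/n$ of $\mu_0$ satisfies
$$V_n(\mu,\delta)\ge\frac{\sigma^2}{512\,n\delta\,r\Lambda^2}.$$

*Proof.* Note that $r\ge1$, since $w_K(0)^2\ge\sigma^2>\delta/4$.

**Step 1: A sequence of weak observations.** Choose $y_1\in F$. Given $Z=(y_1,\dots,y_{k-1})$, stop if $P_Z(x)\le\delta$. Otherwise $P_Z(y_1)\le\delta<P_Z(x)$. By connectedness, there is a point $y_k$ with $P_Z(y_k)=\delta$.

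By Lemma A.1(a), the procedure cannot produce $n+1$ points. The same lemma then shows that it stops with $N\le1+3r\Lambda\le4r\Lambda$ points.

**Step 2: Coupled samples.** Put $m=2\Lambda$. For $1\le k\le N$, define
$$\mu_k=\Big(1-\frac{km+1}n\Big)\mu_0+\frac mn\sum_{j\le k}[y_j]+\frac1n[x].$$
Since $Nm+1\le9r\Lambda^2\le n$, these are probability measures within the stated distance of $\mu_0$.

Give each index $i\le n$ an independent tag. The tag is $j$ with probability $m/n$ for each $j=1,\dots,N$, it is $*$ with probability $1/n$, and it is $0$ otherwise. Independently draw $z_i\sim\mu_0$. The $i$-th entry of $S_k$ is $y_j$ if the tag is $j\in\{1,\dots,k\}$, is $x$ if the tag is $*$, and is $z_i$ otherwise. Then $S_k\sim\mu_k^n$.

Let $c_j$ count the tags equal to $j$. Let $\Omega$ be the event that no tag is $*$ and that $1\le c_j\le3m$ for all $j=1,\dots,N$. Each of the events $c_j=0$ and $c_j>3m$ has probability at most $e^{-m}$, the latter by Chernoff's bound. Therefore
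$$\mathbb P(\Omega)\ge\tfrac14-2Ne^{-m}\ge\tfrac18.$$

**Step 3: Telescoping.** On $\Omega$, all entries of $S_1$ lie in $F$, while $S_N$ contains every $y_j$. Thus
$$P_{S_1}(x)-P_{S_N}(x)\ge\sigma^2-\delta\ge\sigma^2/2.$$

For $k\ge2$, let $T_k$ be $S_k$ with the entries tagged $k$ removed. It is a subsample of $S_{k-1}$. On $\Omega$ it contains $y_1,\dots,y_{k-1}$, so $P_{T_k}(y_k)\le\delta$. By (2.2),
$$P_{S_{k-1}}(x)-P_{S_k}(x)\le P_{T_k}(x)-P_{S_k}(x)\le4m\delta\,|\ell_{S_k}(x)|^2.$$
Sum over $k$ and take expectations on $\Omega$. Some $k$ must satisfy $\mathbb E|\ell_{S_k}(x)|^2\ge\sigma^2/(64m\delta N)$. Since $\mu_k(\{x\})\ge1/n$, the lemma follows. ∎

We now prove Theorem 4.1(i). If $9r(\delta)\Lambda^2>n$, Lemma A.2 gives $V_n^*\ge1/(576\Lambda^2)$. Otherwise, apply Lemma B.1 with $\mu_0=[y]$, where $x,y$ attain $\sigma(K)$. The geometric mean of its bound and that of Lemma A.2 gives
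$$V_n^*\ge\Big(\frac{r}{64n}\cdot\frac{\sigma(K)^2}{512\,n\delta\,r\Lambda^2}\Big)^{1/2}\ge\frac{\sigma(K)}{182\,\Lambda\,n\sqrt\delta}.\qquad∎$$

## C Proofs of Theorem 5.1 and Corollary 5.3

We use a standard consequence of the boundary bumping theorem: every point of a continuum lies in subcontinua of arbitrarily small positive diameter [9, Chapter V].

**Lemma C.1.** Let $K$ be strictly positive-definite. Suppose that a continuum $Y\subseteq\mathcal X$ can be covered by $O(\varepsilon^{-d})$ balls of $\varrho$-radius $\varepsilon$. For every finitely supported $\mu_0$, there is $c>0$ with the following property. For all large $n$ and all small $\delta$, some $\mu$ within total variation distance $4/n$ of $\mu_0$ satisfies
$$V_n(\mu,\delta)\ge c\,\delta^{d-2}/n.$$

*Proof.* Let $F$ be the support of $\mu_0$. Let $K_0$ be the kernel obtained by projecting the features onto the orthogonal complement of $\operatorname{span}\varphi(F)$. It is strictly positive-definite on $\mathcal X\setminus F$.

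Choose $x\in Y\setminus F$ and a subcontinuum $Y'\ni x$ of $Y$ on which $K_0(x,\cdot)$ is positive. Choose $x'\in Y'\setminus\{x\}$. Strict positive-definiteness gives
$$\frac{K_0(x',x')}{K_0(x,x')}-\frac{K_0(x',x)}{K_0(x,x)}>0.$$

Draw $T\sim\mu_0^{n-2}$. For large $n$, it contains every point of $F$ with probability at least $1/2$. On this event,
$$K_T(y,z)=K(y,z)-\mathbf k_{yF}(\mathbf K_{FF}+\delta D^{-1})^{-1}\mathbf k_{Fz},$$
where $D\succeq I$ is the diagonal matrix of multiplicities. Hence $K_T=K_0+O(\delta)$ uniformly. Put $f=K_T(x,\cdot)$ and $g=K_T(x',\cdot)$. For small $\delta$, on the same event,
$$f\ge c_1\text{ on }Y',\qquad (g/f)(x')-(g/f)(x)\ge c_2,$$
where the positive constants do not depend on $n$, $\delta$ or $T$.

Cover $Y'$ by $O(\delta^{-d/2})$ closed subsets of $\varrho$-diameter at most $\sqrt\delta$. Their intersection graph is connected. There is therefore a chain $x=z_0,\dots,z_M=x'$ in $Y'$ with $\varrho(z_k,z_{k+1})\le\sqrt\delta$ and $M=O(\delta^{-d/2})$. Define
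$$W_k=f(z_k)g(z_{k+1})-g(z_k)f(z_{k+1}).$$
Telescoping $g/f$ gives $\sum_k|W_k|\ge c_1^2c_2$ on the event above. Thus some deterministic $k$ has $\mathbb EW_k^2\ge c_3/M^2$. Write $z=z_k$ and $z'=z_{k+1}$.

For the sample $(T,z,z')$, let $b$ and $b'$ be the weights of $z'$ in the predictions at $x$ and $x'$. By (2.1),
$$\theta:=P_{(T,z)}(z')+\delta\le\varrho(z,z')^2+2\delta\le3\delta.$$
With $\beta=K_T(z,z')/(P_T(z)+\delta)$, formula (2.2) gives
$$\theta b=f(z')-\beta f(z),\qquad \theta b'=g(z')-\beta g(z).$$
Hence $W_k=\theta(f(z)b'-g(z)b)$. Since $|f|,|g|\le1$, we get $b^2+b'^2\ge W_k^2/(18\delta^2)$.

Finally, take
$$\mu=(1-4/n)\mu_0+\tfrac1n\big([x]+[x']+[z]+[z']\big).$$
With probability tending to $e^{-4}$, the sample consists of one draw from each of the last two components and $n-2$ draws from $\mu_0$. Testing at $x$ and $x'$ gives $V_n\ge c_4/(nM^2\delta^2)$. ∎

**Proof of Theorem 5.1.** The probability measures on $\mathcal X$ form a compact metrizable space in the weak topology, and $V_n(\cdot,\delta)$ is continuous on it. The sets
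$$U_m=\{\mu:\ V_n(\mu,n^{-a})>m\text{ for some }n\ge m\}$$
are therefore open. Their intersection is the set in the theorem. By Baire's theorem, it suffices to show that every finitely supported $\mu_0$ lies in the closure of each $U_m$.

In case (i), choose $d\in(d_K,1)$ and $a'\le a$ with $2/(2-d)<a'<2/d$. Fix $x$ outside the support of $\mu_0$. For $\delta=n^{-a'}$ we have $r(\delta)=O(n^{a'd/2})=o(n/\Lambda^2)$. Lemma B.1 gives measures $\mu_n\to\mu_0$ with
$$V_n(\mu_n,n^{-a})\ge V_n(\mu_n,n^{-a'})\ge c\,n^{a'(1-d/2)-1}/\Lambda^2\to\infty.$$

In case (ii), choose $d>d_\varrho(Y)$ with $a(2-d)>1$, and apply Lemma C.1. ∎

**Proof of Corollary 5.3.** Lemma C.1 with $d=1$ gives $V_n^*(n^{-a})\ge cn^{a-1}$. Together with Proposition 3.1, this determines $a_*$. The Gaussian kernel has $d_K=0$, as one sees by truncating its Taylor expansion. Taking $\theta=a$ and $d$ small in (A.2) gives the matching upper bound. ∎

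## D Proof of Theorem 4.1(ii)

**Step 1: The kernel.** Put $L=\lfloor\delta^{-1/4}\rfloor$, and divide $[0,1]$ into $L^2$ equal cells. Let $\Pi$ be the orthogonal projection in $L_2[0,1]$ onto the functions that are constant on each cell. Let $K$ be the Gram kernel of the feature map
$$\varphi\Big(\frac{q+y}L\Big)=\frac1L\,\Pi\big(q+\mathbf 1_{[0,y]}\big),\qquad q\in\{0,\dots,L-1\},\quad y\in[0,1].$$
This map is well defined and continuous, and its norm is at most one. Since $\varphi(0)=0$ and $\|\varphi(1)\|=1$, we have $\sigma(K)=1$.

We claim that every training set and every test point satisfy
$$\delta|\ell_S(x)|^2\le54/L^2.\tag{D.1}$$

**Step 2: A change of variables.** Represent the training points and the test point by pairs $(q,y)$. Add the auxiliary pairs $(0,0)$ and $(-1,1)$, for which $q+\mathbf 1_{[0,y]}$ vanishes almost everywhere. Number all pairs $0,\dots,n+2$ in increasing order of $y$, with the auxiliary pairs first and last. Let $p$ be the index of the test point.

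Given weights $\ell$, assign the coefficient $c_p=1$ to the test point. Assign to each training point the negative of its weight. Choose the two auxiliary coefficients so that $\sum c_i=\sum c_iq_i=0$. The residual in (2.1) is then $L^{-1}\Pi F$, where $F$ takes the value
$$F_g=\sum_{i\ge g}c_i$$
on the gap $(y_{g-1},y_g)$, for $g=1,\dots,n+2$. Empty gaps are allowed.

The weight vectors correspond exactly to the vectors $(F_g)$ that satisfy
$$F_p-F_{p+1}=1,\qquad\sum_gF_g\Delta_g=0,\tag{D.2}$$
where $\Delta_g=q_g-q_{g-1}$ is an integer with $|\Delta_g|\le L$.

**Step 3: A competitor of small total size.** Let $F$ correspond to the optimal weights. Let $\tau$ be the point of $[0,1]$ nearest to $F_p$, and write
$$(F_p,F_{p+1})=(\tau+e,\ \tau-1+e).$$
The second constraint becomes
$$e(\Delta_p+\Delta_{p+1})+\sum_{g\ne p,p+1}F_g\Delta_g=B,\qquad B=(1-\tau)\Delta_{p+1}-\tau\Delta_p,$$
and $|B|\le L$.

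Among the variables $e$ and $F_g$ with $g\ne p,p+1$, set to zero those whose term does not have the strict sign of $B$. If $B=0$, set all of them to zero. Multiply the remaining variables by a common factor in $(0,1]$ to restore the equality. Their coefficients are nonzero integers, so their absolute values now sum to at most $L$.

The resulting vector $F^*$ satisfies (D.2), and
$$|F_g^*|\le|F_g|\text{ for all }g,\qquad\sum_g|F_g^*|\le1+2L\le3L.$$
For $g=p,p+1$, the first inequality holds because $e>0$ forces $\tau=1$, while $e<0$ forces $\tau=0$.

**Step 4: Comparison.** Call a cell occupied if its interior contains some $y_i$. Both $F$ and $F^*$ are constant on the interior of each unoccupied cell. Such a cell contributes no more to $\|\Pi F^*\|^2$ than to $\|\Pi F\|^2$.

Each gap overlaps at most two occupied cells. The occupied cells therefore contribute at most $2L^{-2}\sum_g(F_g^*)^2\le18$ to $\|\Pi F^*\|^2$. The weights corresponding to $F^*$ have norm at most $2\sum_g|F_g^*|\le6L$. Optimality in (2.1) now gives
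$$\delta|\ell_S(x)|^2\le18/L^2+36\delta L^2\le54/L^2,$$
which proves (D.1).

**Step 5: Averaging.** We have $w_K(L^2)=0$. Approximation by the span of $\Pi\mathbf 1_{[0,j/r]}$, $1\le j\le r$, gives $w_K(r)^2\le1/(rL^2)$. Hence $r(\varepsilon)\le58/(L^2\varepsilon)$ for $\varepsilon\le54/L^2$. By (D.1) and Lemma A.1,
$$V_n\le\frac1\delta\,\mathbb E\min\Big\{P_S(x),\frac{54}{L^2}\Big\}\le\frac{2L^2\Lambda}n+\frac{174\Lambda}{n\delta L^2}\int_\delta^{54/L^2}\frac{d\varepsilon}\varepsilon\le\frac{C\Lambda^2}{n\sqrt\delta}.\qquad∎$$

## E Proof of Theorem 5.2

Every continuum has metric dimension at least one. The inequality $a_*\le A(d)$ follows from Proposition 3.1 and Theorem 5.1(ii). It remains to construct the extremal kernel. Fix $d\in(1,2)$. Constants in this appendix depend only on $d$.

### The kernel and its dimensions

Put $\gamma=2/d-1\in(0,1)$. For $k\ge0$, set
$$h_k=2^{-k^2},\qquad t_k=h_k^\gamma,\qquad v_k=h_k^{1+\gamma},\qquad\tau_k=\sum_{m\ge k}t_m\le Ct_k,$$
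and let $b_{k+1}=h_k/h_{k+1}$. The *$k$-cells* are the closed intervals of the uniform partition of $[0,1]$ with mesh $h_k$. Let $E_k$ be the operator that averages over these cells, and put
$$Q_k(f)=\sum_{m\ge k}t_m\|E_mf\|_{L_2}^2.$$
On $\mathcal X=[1/4,3/4]$, define
$$K(x,y)=\sum_{k\ge0}t_k\langle E_k\mathbf 1_{[0,x]},E_k\mathbf 1_{[0,y]}\rangle.$$
Dividing $K$ by the constant $\tau_0$ ensures $K(x,x)\le1$. This only multiplies the ridge by a constant and changes none of the exponents, so we work with the unnormalized kernel.

For a $k$-cell $I$, write $Q_I(f)=Q_k(f\mathbf 1_I)$, and let $\bar f_I$ be the mean of $f$ on $I$. Then $Q_k=\sum_IQ_I$, and
$$v_k\bar f_I^{\,2}\le Q_I(f)\le\tau_k\int_If^2,\qquad Q_I(f)=\tau_kh_k\bar f_I^{\,2}+Q_I(f-\bar f_I).\tag{E.1}$$
For an interval $B$ we have $\|E_m\mathbf 1_B\|^2\le|B|\min\{1,|B|/h_m\}$. Summing over $m$ and comparing with geometric series gives
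$$Q_0(\mathbf 1_B)\le C|B|^{1+\gamma}.\tag{E.2}$$
Thus $K$ is continuous and $d_\varrho\le d$. It is strictly positive-definite because $Q_0(f)=0$ forces $f=0$ almost everywhere.

Consider the $R\asymp1/h_k$ endpoints $z_i$ of $k$-cells that lie in $\mathcal X$. Each coefficient $c_i$ of $f=\sum c_i\mathbf 1_{[0,z_i]}$ is the difference of two adjacent cell values. Hence $Q_0(f)\ge t_k\|f\|^2\ge v_k|c|^2/4$. All eigenvalues of the Gram matrix of the $z_i$ are therefore at least $v_k/4$, which gives $w_K(\lfloor R/2\rfloor)^2\ge v_k/8$. It follows that $d_K\ge d$, and so $d_K=d_\varrho=d$.

### A uniform bound on the weights

**Lemma E.1.** Put $\omega=\max\{1,2\gamma\}$. For all small $\delta$, every nonempty $S$ and every $x$,
$$|\ell_S(x)|^2\le e^{C\sqrt{\log(1/\delta)}}\Big(1+\Big(\frac{\min_i|x-x_i|}{\delta^{d/2}}\Big)^{\omega}\Big).$$

*Proof.* Let $M\ge1$ be the largest index with $v_M\ge\delta$. Relabel so that $x_1$ is nearest to $x$, and put
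$$h=\max\{|x-x_1|,h_M\},\qquad\beta_k=\min\{1,h/h_k\}.$$
Then $\delta\le v_k\beta_k^{1+\gamma}$ for all $k\le M$.

**Step 1: Freezing the coarse levels.** The *gaps* are the components of $[0,1]\setminus S$. Write $\ell=\ell_S(x)$ and
$$j=\mathbf 1_{[0,x]}-\sum_i\ell_i\mathbf 1_{[0,x_i]}=s-p,\qquad s=\mathbf 1_{[0,x]}-\mathbf 1_{[0,x_1]}.$$
Up to a null set, $s$ is supported in the gap containing $x$. The function $p$ has a constant value $p_G$ on each gap $G$, and it vanishes on the rightmost gap. Conversely, every such step function $p'$ arises from weights $\ell'$ with
$$|\ell'|^2\le2+2\sum(\text{jumps of }p')^2.\tag{E.3}$$

The weights $\ell$ minimize $Q_0(j')+\delta|\ell'|^2$, where $j'=s-p'$ is the function corresponding to $\ell'$. For $k\ge1$, define
$$u_k=\tau_k^{-1}\sum_{m<k}t_mE_mj,$$
which is constant on $(k-1)$-cells. With $u_k$ held fixed, $\ell$ also minimizes
$$Q_k(j'+u_k)+\delta|\ell'|^2,\tag{E.4}$$
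because the two convex objectives have the same gradient at $\ell$. Moreover,
$$u_{k+1}=u_k+(t_k/\tau_{k+1})E_k(j+u_k),\qquad t_k/\tau_{k+1}\le b_{k+1}^\gamma.\tag{E.5}$$

Call a cell *occupied* if it contains a training point. Call a gap *$k$-long* if it contains a $k$-cell or is the rightmost gap. Set $X_0=0$ and, for $k\ge1$,
$$X_k=\sum_{J\text{ occupied }(k-1)\text{-cell}}u_k(J)^2+\sum_{G\ (k-1)\text{-long}}p_G^2.$$
Put $Y_k=X_k+\beta_k^{1+\gamma}$ for $k\ge0$.

**Step 2: A competitor at level $k$.** Fix $1\le k\le M$. We use the following terms.

- A *parent* is an occupied $(k-1)$-cell.
- A gap is *new* if it is $k$-long but not $(k-1)$-long.
- A gap is *ordinary* if it lies in one parent, is not $(k-1)$-long, and does not contain $x$. All other gaps are *special*.

A gap that is not $(k-1)$-long is covered by at most two parents. Each parent meets the closures of at most four special gaps: one on each side, the gap containing $x$, and the rightmost gap.

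Define $p^*$ as follows. On $(k-1)$-long gaps, let $p^*=p$. On a new gap, let $p^*$ be the mean of $s+u_k$ over the union of the $k$-cells contained in that gap. On every other gap, let $p^*$ be the mean of $u_k$ over the gap.

Then $p^*=u_k$ on ordinary gaps. The mean of $s$ over any union of $k$-cells is at most $\beta_k$ in absolute value. The counts above therefore give
$$\sum_{G\text{ special}}(p_G^*)^2\le CY_k.\tag{E.6}$$

Every occupied $k$-cell lies in a parent, and every gap overlaps at most two occupied $k$-cells. The function $u_k-p^*$ vanishes outside the special gaps. Applying (E.1) and (E.6) to $u_k-p^*$, and (E.2) to $s$, we obtain
$$\sum_{I\text{ occupied }k\text{-cell}}Q_I(s+u_k-p^*)\le Cv_kY_k.$$

The function $p^*$ can jump only at a training point that is an endpoint of a parent or of a special gap. Each parent contains at most ten such points. At each of them, a one-sided value of $p^*$ is either $p_G^*$ for an adjacent special gap $G$, or $u_k(J)$ for a parent $J$ containing the point. The squared jumps thus sum to at most $CY_k$. By (E.3) and $\delta\le v_k\beta_k^{1+\gamma}$, the corresponding weights satisfy $\delta|\ell^*|^2\le Cv_kY_k$.

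**Step 3: Comparison.** Every unoccupied $k$-cell lies in a $k$-long gap. On $(k-1)$-long gaps, these cells contribute equally to (E.4) for $p$ and for $p^*$. On a new gap $G$ containing $m_G\ge1$ cells, (E.1) shows that their contribution for $p$ exceeds that for $p^*$ by exactly
$$m_G\tau_kh_k(p_G-p_G^*)^2\ge v_k(p_G-p_G^*)^2.$$
Optimality in (E.4) therefore yields
$$\sum_{I\text{ occupied }k\text{-cell}}Q_I(j+u_k)+v_k\sum_{G\text{ new}}(p_G-p_G^*)^2+\delta|\ell|^2\le Cv_kY_k.\tag{E.7}$$

**Step 4: Recursion.** A parent contains $b_k$ cells of level $k$. By (E.5), (E.1) and (E.7),
$$\sum_{I\text{ occupied }k\text{-cell}}u_{k+1}(I)^2\le2b_kX_k+Cb_{k+1}^{2\gamma}Y_k.$$
A parent also contains at most $b_k$ gaps that are both new and ordinary. Together with (E.6) and (E.7), this gives $\sum_{G\text{ new}}p_G^2\le Cb_kY_k$. Hence
$$X_{k+1}\le Cb_{k+1}^{\omega}Y_k.\tag{E.8}$$

This inequality also holds for $k=0$. Indeed, only the rightmost gap is $0$-long, and comparison with $p'=0$ gives
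$$X_1\le CQ_0(j)\le C(Q_0(s)+\delta)\le C\beta_0^{1+\gamma}.$$

Since $\omega\le1+\gamma$, we have $\beta_k^{1+\gamma}\le(h/h_k)^\omega$. Iterating (E.8) gives
$$Y_M\le C^M\sum_{k=0}^M(h_k/h_M)^\omega\beta_k^{1+\gamma}\le(M+1)C^M(h/h_M)^\omega.$$
Finally, (E.7) at level $M$ gives $|\ell|^2\le C(v_M/\delta)Y_M$. The lemma follows because
$$v_M/\delta\le b_{M+1}^{1+\gamma}\le C^M,\qquad h_M\ge\delta^{d/2},\qquad M=O\big(\sqrt{\log(1/\delta)}\big).\qquad∎$$

### Completion of the proof

The nearest-neighbor distances of any $n+1$ points in $[0,1]$ sum to at most $2$. Since $\omega\ge1$, exchangeability gives $\mathbb E\min_i|x-x_i|^\omega\le2/n$ for every $\mu$.

Use $|\ell_S(x)|^2\le P_S(x)/\delta$ when $P_S(x)\le\delta$, and use Lemma E.1 otherwise. Since $\omega d/2=\max\{d/2,\,2-d\}=1/A(d)$, we obtain
$$V_n(\mu,\delta)\le e^{C\sqrt{\log(1/\delta)}}\Big(\mathbb E\min\{1,P_S(x)/\delta\}+\frac{2\,\delta^{-1/A(d)}}n\Big).$$

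Let $\delta=n^{-a}$ with $a<A(d)$. The prefactor is $n^{o(1)}$, and the second term decays as a power of $n$. Since $a<2/d$, so does the first term, by Lemma A.1(b) with $r=\lceil n^\theta\rceil$ and $ad/2<\theta<1$. All these estimates are uniform in $\mu$. Hence $V_n^*(n^{-a})\to0$, and $a_*(K)=A(d)$. ∎
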